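\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}

\title{Stability Does Not Imply Tractability in\\ Mixed Regression and Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether two-component mixed regression can be solved efficiently on every design for which it is statistically well posed. Under standard worst-case complexity assumptions, it cannot. We construct designs on which exhaustive search stably recovers \emph{every} pair of regressors in $\R^p$ from $p\cdot\mathrm{polylog}(p)$ samples, and yet noiseless recovery takes time $2^{\sqrt p/\mathrm{polylog}(p)}$ under the Exponential Time Hypothesis, with any number of samples. When the condition number is constant, so that $O(p)$ samples suffice, Gap-ETH implies that every efficient algorithm amplifies noise exponentially more than exhaustive search does. The same results hold for phase retrieval. On the positive side, we solve the noiseless problem in polynomial time, for any fixed number of components, on every design that gives no mass to hyperplanes.
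\end{abstract}

\section{Introduction}

In \emph{mixed linear regression}, each response is produced by one of two unknown vectors $\beta_1^*,\beta_2^*\in\R^p$:
\[
y_i=\ip{x_i}{\beta^*_{z_i}}+e_i,\qquad i=1,\dots,n,
\]
where the label $z_i\in\{1,2\}$ is hidden and $e_i$ is noise. The case $\beta_2^*=-\beta_1^*$ is real phase retrieval.

Chen, Yi and Caramanis \cite{CYC} showed that a convex program attains the minimax error $\|e\|/\sqrt n$ from $O(p)$ samples. Their covariates have independent standardized sub-Gaussian entries with fourth moment $\mu>1$. The condition $\mu>1$ is statistical: without it, different regressors can produce the same data. They ask how far their assumptions can be relaxed.

The best possible answer would be that only a statistical condition is needed. Exhaustive search succeeds on every design satisfying a small-ball condition that generalizes $\mu>1$. In sparse and low-rank recovery, restricted isometry gives both stable identifiability and a tractable convex program. One might hope for a similar principle here.

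\paragraph{Contributions.}
We show that the small-ball condition does not give tractability. Let $\kappa$ be its constant, defined in \eqref{eq:reg}.
\begin{itemize}
\item With arbitrary noise and constant $\kappa$, exhaustive search has error $O(\kappa^{-3/2})\|e\|/\sqrt n$ from $O(p)$ samples. Under Gap-ETH, every algorithm running in time $2^{o(\sqrt p)}$ must replace $\kappa^{-3/2}$ by $\exp(\kappa^{-\Omega(1)})$.
\item Without noise, recovery takes time $2^{\sqrt p/\mathrm{polylog}(p)}$ under ETH, even when $\kappa=1/\mathrm{polylog}(p)$. It is NP-hard under randomized reductions when $\kappa=1/\mathrm{poly}(p)$.
\item Noiseless hardness requires some hyperplane to carry positive mass. On every other design, $k$ regressors can be recovered exactly with $p^{O(k)}$ arithmetic operations.
\end{itemize}
The lower bounds hold with independent fair labels, and with the design distribution known to the algorithm.

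\section{Related Work and Contributions}

Identifiability and stability of real phase retrieval are characterized by the complement property \cite{BCE} and its quantitative form \cite{BCMN}. Small-ball conditions give recovery guarantees for estimators defined by nonconvex optimization \cite{EM}. Efficient algorithms assume more: Gaussian covariates \cite{CL}, independent entries \cite{CYC}, or sum-of-squares certificates of anti-concentration \cite{KKK,BKRTV}.

Mixed regression \cite{YCS} and phase retrieval \cite{FMNW} are NP-hard in general. Those reductions use too few covariates for the design to identify all signals, so they do not address well-posed designs. The computational gaps in \cite{BB,AV} concern sparse regressors.

The closest evidence for our results concerns a Boolean vector planted in a random subspace. That is a well-conditioned phase retrieval problem, and low-degree polynomials fail on it with $n\ll p^2$ samples \cite{DDW,MW}. Such bounds cover a restricted class of algorithms, and without noise lattice reduction solves the problem \cite{ZSWB}. To our knowledge, ours are the first lower bounds for uniformly stable designs that follow from worst-case assumptions.

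The main new ingredient is a lift (Theorem~\ref{thm:lift}). It turns a subspace with essentially one Boolean vector into a design that is stable at all signals. Its measurements come from the CHSH identity \cite{CHSH}. Tensor symmetry has been used to enforce product structure in \cite{AK,HM}. We also use almost Euclidean subspaces \cite{Kashin}, their tensor products \cite{IS}, and isolation by random parities \cite{VV,CIKP}.

Our algorithm starts from the vanishing polynomials of generalized PCA \cite{VMS}, which needs covariates satisfying no polynomial equation of degree $k$. We remove this requirement by a linear-algebraic form of Hensel lifting. Mixtures of polynomial curves with known features were treated in \cite{ALRS}.

\section{Main Results}

\subsection{Problem Set Up}

A \emph{design} is the distribution of $x\in\R^p$. We call it \emph{$\kappa$-regular} if, for all unit vectors $u,v$,
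\begin{equation}\label{eq:reg}
\E\ip ux^2\le1\qquad\text{and}\qquad
\PP\big(|\ip ux|\ge\kappa\ \text{ and }\ |\ip vx|\ge\kappa\big)\ge\kappa .
\end{equation}
Regularity makes the problem statistically easy.

\begin{proposition}[Exhaustive search]\label{prop:erm}
Suppose the design is $\kappa$-regular, the labels are independent of the covariates, and component $j$ has $n_j\ge Cp/\kappa^2$ samples. With probability at least $1-4e^{-p}$, for all $\beta_1^*,\beta_2^*$ and all $e$, every minimizer $(b_1,b_2)$ of $\sum_i\min_l(y_i-\ip{x_i}{b_l})^2$ satisfies
\[
\min_l\|b_l-\beta_j^*\|\le3\kappa^{-3/2}\,\|e\|/\sqrt{n_j},\qquad j=1,2.
\]
\end{proposition}

Our lower bounds use a special case. A \emph{$(\kappa,\delta)$-instance} is a list of $\mathrm{poly}(p)$ rational vectors, of polynomial bit length, whose uniform distribution is $\kappa$-regular. It comes with the promise that an unknown $\beta^*$ satisfies
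\[
\tfrac12\le\|\beta^*\|\le3,\qquad \E\big(|\ip{\beta^*}x|-1\big)^2\le\delta^2 .
\]
An algorithm \emph{solves it to accuracy $c_0$} if, with probability at least $2/3$, it outputs a vector within distance $c_0$ of $\beta^*$ or $-\beta^*$.

An instance supplies unlimited mixed regression data. Draw $x$ from the list and let $y$ be an independent random sign. Then $\zeta=y\sign\ip{\beta^*}x$ is a fair sign independent of $x$, and $y=\ip x{\zeta\beta^*}+e$ with $\E e^2\le\delta^2$.

We use the randomized forms of two hypotheses. ETH states that 3SAT needs time exponential in the number of clauses \cite{IPZ}. Gap-ETH states the same for distinguishing satisfiable formulas from those in which every assignment violates a constant fraction of the clauses \cite{DinurGap,MR}.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and set $\sign(0)=1$. The letters $C,c$ denote positive constants that may change between occurrences.

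\subsection{Arbitrary Noise}

\begin{theorem}[Constant condition number]\label{thm:noise}
Assume Gap-ETH. There are constants $A,c_0>0$ such that, for every sufficiently small fixed $\delta>0$ and
\[
\kappa=\big(\log(1/\delta)\big)^{-A},
\]
no algorithm solves all $(\kappa,\delta)$-instances to accuracy $c_0$ in time $2^{o(\sqrt p)}$.
\end{theorem}

On these instances exhaustive search has error $\delta\cdot\mathrm{polylog}(1/\delta)$ from $O(p)$ samples. An efficient algorithm has worst-case error at least $c_0$, which is $c_0\exp(\kappa^{-1/A})$ times the noise level.

\medskip\noindent\textbf{Discussion of Assumptions:}

(1) A condition like \eqref{eq:reg} is necessary. If $\ip ux\ip vx=0$ almost surely, the balanced mixtures with regressors $\pm(u+v)$ and $\pm(u-v)$ produce the same data.

(2) The designs of \cite{CYC} are regular. They satisfy $\E\ip ux^2\ip vx^2\ge\min\{1,(\mu-1)/2\}$, and the Paley--Zygmund inequality applies.

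(3) We assert no bound on higher moments of our designs. The theorem does not concern sub-Gaussian designs with fixed constants.

\subsection{Exact Recovery}

\begin{theorem}[No noise]\label{thm:exact}
There are constants $A,c_0>0$ such that the following hold.
\begin{enumerate}
\item Under ETH, no algorithm solves all $(\log^{-A}p,\,0)$-instances to accuracy $c_0$ in time $2^{\sqrt p/\log^Ap}$.
\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm solves all $(p^{-A},0)$-instances exactly.
\end{enumerate}
\end{theorem}

\subsection{Continuous Designs}

The hard designs have finite support. We now show that some discreteness is unavoidable. In this subsection there are $k\ge2$ components, and the labels may depend on $x$. Put $r=\binom{p+k}{k}$, and let $\omega$ be a lower bound on the mixing weights.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Draw $\lceil200r/\omega\rceil$ samples $(x,y)\in\R^{p+1}$. Compute the space $\mathcal F$ of homogeneous polynomials of degree $k$ that vanish on them.
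\item For each of $\lceil10k/\omega\rceil$ fresh samples $u$, start from $W=\mathrm{span}(u)$ and repeat, until $W$ stops changing,
\[
W\leftarrow\{v:\ \ip{\nabla F(u)}v=0\text{ for all }F\in\mathcal F\text{ that vanish on }W\}.
\]
\item Output every $\beta$ such that $\{(x,y):y=\ip\beta x\}$ is one of the final subspaces.
\end{enumerate}

\begin{theorem}[Continuous designs]\label{thm:cont}
Let $\beta_1^*,\dots,\beta_k^*$ be distinct. Suppose $y\in\{\ip{\beta_j^*}x:j\le k\}$ almost surely, and $\PP(y=\ip{\beta_j^*}x)\ge\omega$ for each $j$. Suppose also that
\[
\PP(\ip vx=0)\le\eta:=\omega k^{-p-3}/1000\qquad\text{for all }v\ne0 .
\]
With probability at least $0.9$, Algorithm 1 outputs exactly $\{\beta_1^*,\dots,\beta_k^*\}$. It uses $\mathrm{poly}(r,1/\omega)$ arithmetic operations.
\end{theorem}

No moments or density are required. For example, $x$ may consist of arbitrary, unknown, linearly independent analytic functions of a latent Gaussian vector.

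\subsection{Implications for Phase Retrieval}

For $X\in\R^{n\times p}$, consider the map $\beta\mapsto|X\beta|$, with the metric $\min_\pm\|\beta\pm\beta'\|$ on its domain. Its \emph{condition number} is the ratio of its upper and lower Lipschitz constants.

Let the rows of $X$ be a $(\kappa,0)$-instance. Since $\big||a|-|b|\big|=\min_\pm|a\pm b|$, condition \eqref{eq:reg} bounds the condition number by $\kappa^{-3/2}$. Theorem~\ref{thm:exact} therefore gives the following.

\begin{corollary}[Phase retrieval]
Finding $\pm\beta$ from $X$ and $|X\beta|$ is NP-hard under randomized reductions, even when the map is injective with condition number $\mathrm{poly}(p)$. Under ETH it takes time $2^{\sqrt p/\mathrm{polylog}(p)}$, even when the condition number is $\mathrm{polylog}(p)$.
\end{corollary}

\section{Proof Outline}

A reduction can only use covariates whose responses it knows, up to sign, without knowing the solution. In particular, it cannot obtain regularity by adding random measurements. This section describes measurements that it can use. Complete proofs are in the appendix.

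\subsection{Notation and Preliminaries}\label{sec:prelim}

We view vectors and tensors as functions on $[N]^j$, with norms $L_1,L_2$ taken under the uniform probability measure. A subspace $H\subseteq\R^N$ has \emph{distortion at most $\Delta$} if $\|h\|_{L_2}\le\Delta\|h\|_{L_1}$ on $H$. A vector $f$ is \emph{$\tau$-Boolean} if $|f_a^2-1|\le\tau$ for all but a $\tau$ fraction of the coordinates $a$.

\begin{lemma}\label{lem:spread}
If $H$ has distortion at most $\Delta$ and $T\in H^{\otimes j}$, then
$\PP\big(|T|\ge\|T\|_{L_2}/(2\Delta^j)\big)\ge1/(4\Delta^{2j})$.
\end{lemma}

Let $\xi=(a,b,c,d,\sigma)$, where $a,b,c,d\in[N]$ are independent and uniform, and $\sigma\in\{\pm1\}^4$ is uniform subject to $\sigma_1\sigma_2\sigma_3\sigma_4=-1$. For a symmetric matrix $U$, define
\[
U(\xi)=\tfrac12\big(\sigma_1U_{ab}+\sigma_2U_{bc}+\sigma_3U_{cd}+\sigma_4U_{da}\big).
\]
Then
\begin{equation}\label{eq:chsh}
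\E\,U(\xi)^2=\|U\|_{L_2}^2,\qquad |(w\otimes w)(\xi)|=1\quad\text{for every }w\in\{\pm1\}^N .
\end{equation}
The first identity holds because the $\sigma_i$ are pairwise independent. The second holds because four signs with product $-1$ sum to $\pm2$.

Let $\Sym^2H$ be the symmetric matrices in $H\otimes H$. For rational $H$, compute a rational orthogonal basis $E_1,\dots,E_p$ of $\Sym^2H$ with $L_2$ norms in $[\frac12,1]$. The \emph{lift} of $H$ is the design $x=(E_1(\xi),\dots,E_p(\xi))$.

\subsection{Regularity of the Lift: Proof Outline}

\begin{theorem}[Lifting]\label{thm:lift}
There is a numerical constant $C_0$ with the following property. Let $H$ have distortion at most $\Delta$, where $\Delta\ge2$, and let $0<\tau\le1$ and $w\in\{\pm1\}^N$. Suppose that for every $\tau$-Boolean $f\in H$, $\sign(f)$ is within relative Hamming distance $1/(20\Delta^2)$ of $w$ or $-w$. Put $\kappa=(\tau/\Delta)^{C_0}$. Then all $U,V\in\Sym^2H$ of unit $L_2$ norm satisfy
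\[
\PP\big(|U(\xi)|\ge\kappa\text{ and }|V(\xi)|\ge\kappa\big)\ge\kappa .
\]
In particular, the lift of $H$ is $(\kappa/2)$-regular.
\end{theorem}

Suppose $U(\xi)V(\xi)$ is usually close to zero. The proof has three steps.
\begin{enumerate}
\item[(1)] Expanding in $\sigma$ shows that $U\otimes V+V\otimes U$ is nearly a symmetric $4$-tensor.
\item[(2)] This forces the ranges of $U$ and $V$ to lie nearly in one plane.
\item[(3)] The remaining terms of the expansion produce two different nearly Boolean vectors in that plane, contrary to the hypothesis.
\end{enumerate}

\subsection{The Reduction: Proof Outline}

Fix constants $B$ and $\gamma\in(0,1)$. Consider a satisfiable 3-CNF formula with $\nu$ variables, each occurring at most $B$ times.

\begin{theorem}[Reduction]\label{thm:red}
There are constants $A,c_0>0$, depending only on $B$ and $\gamma$, with the following property. Let $0<\varepsilon\le1/A$ and $0\le\delta\le c_0$, and put
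\[
\Lambda=\log_2\min\{1/\delta,\nu\},\qquad L=\Lambda/\varepsilon .
\]
Suppose $\nu\ge L^A$. In randomized time $2^{O(\varepsilon\nu)}$ one can list designs with $\nu^2/4\le p\le L^A\nu^2$, one of which is, with probability at least $0.9$, an $(L^{-A},\delta)$-instance. A solution of that instance to accuracy $c_0$ yields, in polynomial time, an assignment violating at most $\gamma\nu$ clauses.
\end{theorem}

\begin{enumerate}
\item[(1)] Random parities isolate one good assignment from all distant assignments that are nearly as good.
\item[(2)] We encode the constraints as linear equations in Boolean variables. We then guess $\nu/L$ random linear measurements of the solution, each to about $\Lambda$ bits. There are only $2^{O(\varepsilon\nu)}$ guesses, and imposing them reduces the distortion to $\mathrm{poly}(L)$.
\item[(3)] We apply Theorem~\ref{thm:lift}.
\end{enumerate}
Precision enters Step (2) only through its logarithm. This is the source of the exponential gap in Theorem~\ref{thm:noise}.

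\section{Conclusion}

Stable identifiability does not make mixed regression or phase retrieval tractable. Under the stated hypotheses, any efficient method with guarantees polynomial in $1/\kappa$ must use a further property of the design.

Two questions remain. We have not proved hardness with $\kappa$ fixed and $\delta$ tending to zero, since our $\kappa$ deteriorates polylogarithmically. We also do not know whether the exponentially small hyperplane mass in Theorem~\ref{thm:cont} can be relaxed to an inverse polynomial.

\section*{Appendix}
\appendix

\section{Proofs of Theorems \ref{thm:noise} and \ref{thm:exact}}

Given a solver, run it with a time cutoff on every design listed by Theorem~\ref{thm:red}, and check each resulting assignment. This distinguishes satisfiable formulas from those in which every assignment violates more than $\gamma\nu$ clauses. Restricting to bounded occurrences costs only constant factors in the size and the gap \cite{PY}.

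\paragraph{Theorem \ref{thm:noise}.}
Under Gap-ETH the gap problem needs time $2^{c\nu}$ for some $B,\gamma,c$. Take $\varepsilon$ to be a small enough constant. For fixed small $\delta$, $L^{-A}$ is at least a fixed negative power of $\log(1/\delta)$, and $p=O(\nu^2)$. A solver with running time $2^{o(\sqrt p)}$ gives total time $2^{O(\varepsilon\nu)+o(\nu)}<2^{c\nu}$.

\paragraph{Theorem \ref{thm:exact}, Part 1.}
The quasilinear PCP theorem \cite{Dinur} reduces 3SAT with $n_0$ clauses to the gap problem, with absolute $B,\gamma$ and $n_0\le\nu\le n_0\log^Cn_0$. Take $\delta=0$ and $\varepsilon=\log^{-C-1}\nu$. Then $L=\mathrm{polylog}(p)$ and $\sqrt p\le\nu\,\mathrm{polylog}(p)$. After enlarging $A$, a solver with the stated running time gives total time $2^{O(\varepsilon\nu)}=2^{o(n_0)}$.

\paragraph{Theorem \ref{thm:exact}, Part 2.}
By \cite{VV}, it suffices to solve 3-CNF formulas with exactly one satisfying assignment. Repeating literals, assume each clause has three. Give each clause private copies of its variables, and coordinates $t_1,t_2,t_3$. Impose $\sum_jt_j=1$ and $\sum_jjt_j=\ell$, where the affine function $\ell$ counts the true literals. Equate all copies of each variable.

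After changing from $0/1$ to $\pm1$ coordinates, this defines an affine space $\mathcal A\subseteq\R^N$ of dimension at least $N/6$, with exactly one Boolean point $w$. Let $H\subseteq\R^{2N}$ be the span of $\{(\mathbf 1_N,h):h\in\mathcal A\}$. Take $\Delta=\sqrt{2N}$ and $\tau=1/(100N)$.

If $(t\mathbf 1,h)\in H$ is $\tau$-Boolean, every coordinate of $h/t\in\mathcal A$ is within $3\tau$ of $\pm1$. Rounding changes each integer equation by less than one, so $\sign(h/t)=w$. By Theorem~\ref{thm:lift} and \eqref{eq:chsh}, the lift of $H$ is a $(p^{-A},0)$-instance. Its solution represents $(\mathbf 1,w)^{\otimes2}$, which reveals $w$. \qed

\section{Proof of Theorem \ref{thm:lift}}

Suppose the conclusion fails for $U,V$. Call a number \emph{small} if its absolute value is at most $C\Delta^C\kappa^{1/C}$. Call it \emph{moderate} if it lies in $[(C\Delta^C)^{-1},C\Delta^C]$. Here $C$ is numerical and independent of $C_0$. Only finitely many such bounds occur, and $C_0$ is chosen last. We may therefore assume that every small bound is far below $\tau$ and every moderate bound.

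A random variable is \emph{small} if it is small outside an event of small probability. Sums of small variables are small. By Markov's inequality, so is the product of a small variable and a variable whose $L_1$ norm is at most moderate. Lemma~\ref{lem:spread} gives two further facts.
\begin{itemize}
\item[(F1)] A small element of $H^{\otimes j}$, $j\le4$, has small $L_2$ norm.
\item[(F2)] If $h,h'\in H$ have moderate $L_2$ norms, there is a coordinate at which $|h|$ is moderate, $|h'|$ is at most moderate, and any fixed number of given small variables are small.
\end{itemize}

\subsection{Step (1): Expansion in the Signs}

Outside an event of probability $\kappa$, one of $|U(\xi)|,|V(\xi)|$ is below $\kappa$. Both have unit second moment, so $U(\xi)V(\xi)$ is small. Number the pairs $ab,bc,cd,da$ as $1,2,3,4$, and put $M_{ij}=U_iV_j+V_iU_j$. Since $\sigma_1\sigma_2\sigma_3\sigma_4=-1$,
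\[
4U(\xi)V(\xi)=\sum_{i}U_iV_i+\sigma_1\sigma_2(M_{12}-M_{34})+\sigma_1\sigma_3(M_{13}-M_{24})+\sigma_1\sigma_4(M_{14}-M_{23}).
\]
The four functions of $\sigma$ here are orthonormal, and $\sigma$ takes eight values. Hence
\begin{equation}\label{eq:three}
\sum_iU_iV_i,\qquad M_{13}-M_{24},\qquad M_{12}-M_{34}\qquad\text{are small.}
\end{equation}

We next show that $U$ and $V$ are quantitatively independent. We have
\[
\sum_iU_iV_i\ge U_1^2-\sum_i|U_i||U_i-V_i| .
\]
The first term is at least $1/(4\Delta^4)$ with probability at least $1/(4\Delta^4)$. The last sum has mean at most $4\|U-V\|_{L_2}$. So \eqref{eq:three} forces $\|U-V\|_{L_2}\ge1/(256\Delta^8)$. The same holds for $U+V$. Thus $\dim H\ge2$, and
\begin{equation}\label{eq:indep}
\|sU+tV\|_{L_2}\ge c\Delta^{-8}(|s|+|t|)\qquad\text{for all }s,t\in\R .
\end{equation}

\subsection{Step (2): Reduction to a Plane}

View $U,V$ as self-adjoint integral operators on $H\subseteq L_2$. Their Hilbert--Schmidt norms equal one, and in this step we measure all operators in that norm. Let $P_j$ project $H^{\otimes j}$ onto the antisymmetric tensors.

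The operator $K=U\otimes V+V\otimes U$ has kernel $M_{24}$, with rows indexed by $(a,b)$ and columns by $(d,c)$. By \eqref{eq:three} and (F1), $\|M_{13}-M_{24}\|_{L_2}$ is small. Since $M_{13}$ is symmetric in $(a,b)$, the operator $P_2K$ is small.

The projection $P_3$ factors through the antisymmetrization of any two positions. Hence $P_3$ times each of the following is small:
\[
U\otimes U\otimes V+U\otimes V\otimes U,\qquad
U\otimes U\otimes V+V\otimes U\otimes U,\qquad
U\otimes V\otimes U+V\otimes U\otimes U .
\]
Adding the first two and subtracting the third shows that $P_3(U\otimes U\otimes V)$ is small. So is its squared norm $\tr P_3(U^2\otimes U^2\otimes V^2)$. The same holds with $U$ and $V$ exchanged.

Let $e_j(S)=\tr P_jS^{\otimes j}$, the $j$-th elementary symmetric function of the eigenvalues of $S$. Since $V^2\succeq0$ has trace one, there is a unit vector $\phi$ for which $\tr P_3(U^2\otimes U^2\otimes\phi\phi^\top)$ is small. Three times this trace is the coefficient of $t$ in $e_3(U^2+t\phi\phi^\top)$. By expansion in principal minors, that coefficient is $e_2$ of the compression of $U^2$ to $\phi^\perp$.

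Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $U^2$, which sum to one. By interlacing, the coefficient is at least
\[
\sum_{2\le j<l}\lambda_j\lambda_l\ \ge\ e_3(U^2).
\]
So $e_3(U^2)$ is small, and likewise $e_3(V^2)$. Expanding $(U^2+V^2)^{\otimes3}$ now shows that $e_3(U^2+V^2)$ is small.

Let $\theta$ be the sum of all but the two largest eigenvalues of $U^2+V^2$. Summing over ordered triples of distinct indices gives $6e_3(U^2+V^2)\ge\theta^3$, so $\theta$ is small. Compressing $U$ and $V$ to the plane of the top two eigenvectors changes each by at most $2\sqrt\theta$. We make this replacement. It preserves \eqref{eq:three}, \eqref{eq:indep} and the smallness of $P_2K$, and the norms remain in $[0.9,1]$.

\subsection{Step (3): Producing Two Boolean Vectors}

Let $\phi_1,\phi_2$ be an orthonormal basis of the plane, and put $r_a=(\phi_1(a),\phi_2(a))$. Write $U_{ab}=r_a^\top\hat Ur_b$ and $V_{ab}=r_a^\top\hat Vr_b$. The number
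\[
\chi=\hat U_{11}\hat V_{22}+\hat U_{22}\hat V_{11}-2\hat U_{12}\hat V_{12}
\]
is the quadratic form of $K$ at the unit antisymmetric tensor of the plane, so it is small. We use the identity
\begin{equation}\label{eq:plane}
U_{ab}V_{bc}+V_{ab}U_{bc}=U_{bb}V_{ac}+V_{bb}U_{ac}-\chi\det(r_b,r_a)\det(r_b,r_c).
\end{equation}
To see it, note that $U_{bb'}V_{ac}+V_{bb'}U_{ac}-U_{bc}V_{ab'}-V_{bc}U_{ab'}$ is alternating in $(r_b,r_a)$ and in $(r_{b'},r_c)$. It is therefore a multiple of the product of the two determinants, and the multiple is $\chi$. Now set $b'=b$.

By \eqref{eq:plane}, the smallness of $M_{12}-M_{34}$ implies that
\[
(U_{bb}-U_{dd})V_{ac}+(V_{bb}-V_{dd})U_{ac}
\]
is small. For all but a small fraction of the pairs $(b,d)$, this is a small element of $H\otimes H$ as a function of $(a,c)$. By (F1) and \eqref{eq:indep}, $U_{bb}-U_{dd}$ and $V_{bb}-V_{dd}$ are small. Fixing a suitable $d$ with $\|r_d\|^2\le4$ gives constants $u_0,v_0\in[-4,4]$ such that
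\[
U_{bb}-u_0\quad\text{and}\quad V_{bb}-v_0\quad\text{are small.}
\]
Taking $c=a$ in \eqref{eq:plane} shows that $U_{ab}V_{ab}-u_0v_0$ is small. By the first part of \eqref{eq:three}, $u_0v_0$ is small. Exchanging $U$ and $V$ if necessary, assume $v_0$ is small.

Choose the basis and the sign of $V$ so that $V=\lambda\,\phi_1\otimes\phi_1-\lambda'\phi_2\otimes\phi_2$, with $\lambda\ge|\lambda'|$ and hence $\lambda\ge\frac12$. The function $\lambda\phi_1^2-\lambda'\phi_2^2$ is small. By (F2), $\lambda'$ is positive and moderate. Put
\[
s=\sqrt\lambda\,\phi_1+\sqrt{\lambda'}\,\phi_2,\qquad t=\sqrt\lambda\,\phi_1-\sqrt{\lambda'}\,\phi_2 .
\]
Then $V=\frac12(s\otimes t+t\otimes s)$, and the pointwise product $st$ is small. Write
\[
U=\alpha\,s\otimes s+\alpha'\,t\otimes t+\alpha''(s\otimes t+t\otimes s).
\]
The coefficients are at most moderate in absolute value. Changing basis gives $\chi=-4\lambda\lambda'\alpha''$, so $\alpha''$ is small. Therefore $\alpha s^2+\alpha't^2-u_0$ is small.

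Since $\|U\|_{L_2}\ge0.9$, we may exchange $s,t$ and change the sign of $U$ so that $\alpha\ge\frac15$. Now apply (F2) twice. At a coordinate where $|s|$ is moderate, $t$ is small, so $u_0$ is positive and moderate. At a coordinate where $|t|$ is moderate, $s$ is small, so $\alpha'$ is positive and moderate. Define
\[
f_\pm=\big(\sqrt\alpha\,s\pm\sqrt{\alpha'}\,t\big)/\sqrt{u_0}\ \in H .
\]
Both $f_\pm^2-1$ are small, so both vectors are $\tau$-Boolean.

The vectors $f_++f_-$ and $f_+-f_-$ have moderate norms. By Lemma~\ref{lem:spread}, each is at least moderate in absolute value on a $1/(4\Delta^2)$ fraction of the coordinates. Hence the signs of $f_+$ and $f_-$ agree on at least a $1/(8\Delta^2)$ fraction, and disagree on at least a $1/(8\Delta^2)$ fraction. The hypothesis says that one of these fractions is at most $1/(10\Delta^2)$, a contradiction. \qed

\section{Proof of Theorem \ref{thm:red}}

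Constants in this section may depend on $B$ and $\gamma$. Taking $A$ large makes $\varepsilon$ small and $L$ large. Let $D$ be the least odd integer with $D\ge L^4$, and set
\[
\rho=L^{-100},\qquad\tau=\rho^3,\qquad\Delta=L^6,\qquad m=\lfloor\nu/L\rfloor,\qquad s=\lfloor\varepsilon\gamma\nu/8\rfloor .
\]

\subsection{Step (1): Robust Isolation}

Let $S(v)$ be the set of assignments violating at most $v$ clauses. Since $1\le|S(v)|\le2^\nu$, some $j<\lceil1/\varepsilon\rceil$ satisfies $|S((j+1)s)|\le2^{\varepsilon\nu}|S(js)|$. Let $v\le js$ be the most frequent number of violations in $S(js)$. Let $S_0$ be the assignments with exactly $v$ violations, and let $S_1=S(v+s)$. Then
\[
v\le\gamma\nu/4,\qquad|S_1|\le2^{2\varepsilon\nu}|S_0| .
\]
Put $M=\lceil\log_2|S_1|+2\varepsilon\nu\rceil\le2\nu$. The reduction tries all values of $v$ and $M$.

Draw $M$ parity constraints, each with $D$ independent uniform variables and an independent uniform target bit. Let $d_i$ count the occurrences of variable $i$ in clauses and parities. Call $z\in S_0$ \emph{isolated} if
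\begin{enumerate}
\item[(a)] $z$ satisfies all the parities;
\item[(b)] every $z'\in S_1$ violating at most $\rho^2\nu$ parities is within Hamming distance $\rho\nu$ of $z$;
\item[(c)] $\sum_id_i^2\le CD^2\nu$.
\end{enumerate}

\begin{lemma}\label{lem:iso}
With probability at least $2^{-6\varepsilon\nu}$, some $z\in S_0$ is isolated.
\end{lemma}
\begin{proof}
Fix $z\in S_0$. Event (a) has probability $2^{-M}$ and is independent of the choice of variables. Condition on it. By Markov's inequality, (c) holds with probability at least $0.9$.

Let $z'$ be at distance $t\nu$ from $z$. It violates each parity independently with probability
\[
\pi=\tfrac12\big(1-(1-2t)^D\big)\ge\tfrac12(1-e^{-2tD}),
\]
where we use that $D$ is odd. By a union bound over sets of $\lfloor\rho^2\nu\rfloor$ parities, it violates at most $\rho^2\nu$ of them with probability at most
\[
e^{\rho^{3/2}\nu}(1-\pi)^{M-\rho^2\nu}.
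\]
If $t\ge\varepsilon^2$, then $1-\pi\le(1+\rho)/2$, and this bound is at most $2^{-M+\varepsilon\nu}$. The sum over such $z'\in S_1$ is at most $2^{-\varepsilon\nu}$.

If $\rho<t<\varepsilon^2$, we use $\pi\ge\frac14\min\{tD,1\}$ and $M-\rho^2\nu\ge\varepsilon\nu$. The number of assignments at distance $t\nu$ is at most
\[
\exp\big(\nu t\ln(e/t)\big)\le\exp\big(\tfrac18\varepsilon\nu\min\{tD,1\}\big).
\]
Each such distance thus contributes at most $\exp(\rho^{3/2}\nu-\varepsilon\rho D\nu/8)\le e^{-\rho\nu}$. There are at most $\nu$ distances.

So $z$ is isolated with probability at least $2^{-M-1}$. Any two isolated assignments are within distance $\rho\nu$, so at most $2^{\varepsilon\nu}$ are isolated at once. The probability that one exists is at least $|S_0|2^{-M-1-\varepsilon\nu}\ge2^{-6\varepsilon\nu}$.
\end{proof}

\subsection{Step (2): A Subspace of Low Distortion}

Suppose $z$ is isolated. We build one \emph{gadget} for each clause and each parity. It has a private $0/1$ coordinate for each occurrence of a variable. Let the affine function $\ell$ be its number of true literals, or the sum of its $D$ variables, respectively. Add a coordinate $t_j$ for each possible value $j$ of $\ell$, keeping in a parity gadget only the values of the required parity. Impose
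\[
\textstyle\sum_jt_j=1,\qquad\sum_jjt_j=\ell .
\]
Add $D$ \emph{spare} copies of each variable, and equate all copies of the same variable. Finally, require the coordinates $t_0$ of the clause gadgets to sum to $v$.

In $\pm1$ coordinates these equations define an affine space $\mathcal A\subseteq\R^N$, with $D\nu\le N\le6D\nu$. The assignment $z$ determines a point $w\in\mathcal A\cap\{\pm1\}^N$. The gadget equations are solvable for all real values of the variables, so $\dim\mathcal A\ge\nu-1$.

\begin{lemma}\label{lem:G}
Let $G\in\{\pm1\}^{m\times N}$ be uniformly random. With probability at least $\frac12$:
\begin{enumerate}
\item[(i)] $\|Gw\|\le4\sqrt{mN}$;
\item[(ii)] $\|h\|_{L_2}\le C\big(\|Gh\|/\sqrt{mN}+(N/m)\|h\|_{L_1}\big)$ for all $h\in\R^N$;
\item[(iii)] the restriction of $G$ to $\mathcal A-w$ has $m$ singular values of size at least $\sqrt\nu/2$.
\end{enumerate}
\end{lemma}

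The reduction repeats its random choices $\lceil2^{7\varepsilon\nu}\rceil$ times. With probability at least $0.9$, some repetition satisfies the conclusions of Lemmas~\ref{lem:iso} and~\ref{lem:G}. We analyze that repetition.

Put $q=\max\{1,\lfloor\delta\sqrt N/3\rfloor\}$, and let $g\in(q\mathbb Z)^m$ be nearest to $Gw$. Then $\|g\|\le5\sqrt{mN}$, and $g=Gw$ when $q=1$. The number of grid points with this norm bound is at most
\[
(C\sqrt N/q)^m\le(C2^\Lambda)^m=2^{O(\varepsilon\nu)}.
\]
The reduction tries all of them. For each it lists the lift of
\[
H=\mathrm{span}\{(\mathbf 1_N,h):\ h\in\mathcal A,\ Gh=g\}\subseteq\R^{2N},
\]
discarding lifts whose dimension is outside the stated range.

For the correct $g$, (iii) gives $\nu-m\le\dim H\le2N$, so $p$ is in that range. Every $(t\mathbf 1,h)\in H$ satisfies $Gh=tg$. By (ii), $H$ has distortion at most $CN/m\le\Delta$.

\subsection{Step (3): Lifting and Decoding}

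Put $\tilde w=(\mathbf 1,w)$. We verify the hypothesis of Theorem~\ref{thm:lift}. Let $f=(t\mathbf 1,h)\in H$ be $\tau$-Boolean. Then $|t^2-1|\le\tau$, and we may assume $t>0$. Lemma~\ref{lem:spread} gives $\|f\|_{L_2}\le4\Delta$. All but $2\tau N$ coordinates of $h/t\in\mathcal A$ are within $3\tau$ of their signs. Call the other coordinates \emph{bad}.

Copies of a variable are equal, so $\sign(h)$ defines an assignment $z'$. In a gadget with no bad coordinate, rounding changes each equation by at most $CD^2\tau<1$. The rounded values therefore satisfy both equations exactly. It follows that $z'$ violates at most $2\tau N\le\rho^2\nu$ parities.

By Cauchy--Schwarz on the bad coordinates, the sum of all absolute rounding errors is at most $C\Delta\sqrt\tau N$. The equation for $\sum t_0$ then shows that $z'$ violates at most $v+C\Delta\sqrt\tau N\le v+s$ clauses. Thus $z'\in S_1$, and by (b) it is within distance $\rho\nu$ of $z$.

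By (c) and Cauchy--Schwarz, at most $CD\sqrt\rho\,\nu$ gadgets contain a variable on which $z$ and $z'$ differ. On every other gadget with no bad coordinate, $\sign(h)=w$. A gadget has at most $3D$ coordinates, and at most $D\rho\nu$ spare copies differ. So the relative distance between $\sign(f)$ and $\tilde w$ is at most
\[
CD\sqrt\rho\le CL^{-46}<1/(20\Delta^2).
\]
By Theorem~\ref{thm:lift}, the lift of $H$ is $L^{-A}$-regular.

Next we exhibit $\beta^*$. If $q=1$, put $h=w$. Otherwise (iii) gives $h\in\mathcal A$ with $Gh=g$ and $\|h-w\|\le q\sqrt{m/\nu}\le\delta\sqrt N/3$. In both cases $Z=(\mathbf 1,h)^{\otimes2}\in\Sym^2H$ satisfies $\|Z-\tilde w\otimes\tilde w\|_{L_2}\le\delta$. Let $\beta^*$ be its coordinate vector. By \eqref{eq:chsh}, the lift is an $(L^{-A},\delta)$-instance with solution $\beta^*$.

Finally, a solution to accuracy $c_0$ gives a matrix within $2c_0$ of $\pm\tilde w\otimes\tilde w$ in $L_2$. The average of its first $N$ rows is within $3c_0$ of $\pm\tilde w$. For each variable, take the sign of the mean of this vector over the spare copies. Since $N\le6D\nu$, this recovers $z$, up to a global sign, on all but $Cc_0^2\nu$ variables. One of the two signs gives an assignment with at most $v+CBc_0^2\nu\le\gamma\nu$ violations, provided $c_0$ is small enough. \qed

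\section{Proof of Theorem \ref{thm:cont}}

Put $\ell_j(x,y)=y-\ip{\beta_j^*}x$ and $H_j=\ker\ell_j$. The product $\Pi=\prod_j\ell_j$ belongs to $\mathcal F$.

\paragraph{The subspace stays in the correct hyperplane.}
If $u\in W$ and $F$ vanishes on $W$, then $\nabla F(u)\perp W$. So each update can only enlarge $W$, and the iteration stops within $p+1$ steps. Each step is linear algebra in dimension at most $r$.

Suppose $u$ lies on $H_j$ and on no other $H_l$. Then $\nabla\Pi(u)$ is a nonzero normal to $H_j$. Whenever $W\subseteq H_j$, the polynomial $\Pi$ vanishes on $W$, so the next subspace also lies in $H_j$.

\paragraph{The subspace contains every component through $u$.}
Let $\mathcal V\subseteq\mathbb C^{p+1}$ be the common zero set of $\mathcal F$. Let $W$ be the final subspace and $W_{\mathbb C}$ its complexification. Consider an analytic arc $\psi(t)=\sum_{i\ge0}\psi_it^i$ in $\mathcal V$ with $\psi_0=u$. Suppose $\psi_0,\dots,\psi_{i-1}\in W_{\mathbb C}$. Every $F\in\mathcal F$ vanishing on $W$ also vanishes on $\sum_{l<i}\psi_lt^l$, so
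\[
0=F(\psi(t))=t^i\,\nabla F(u)^\top\psi_i+O(t^{i+1}).
\]
Since $W$ is fixed by the update, $\psi_i\in W_{\mathbb C}$. By induction the arc lies in $W_{\mathbb C}$.

Any two points of an irreducible variety lie on an irreducible curve in it \cite[\S6]{Mumford}. A branch of such a curve at $u$ is parametrized by an analytic arc, which is Zariski dense in the curve. Hence every irreducible component of $\mathcal V$ through $u$ lies in $W_{\mathbb C}$.

\paragraph{Many samples lie on a spanning component.}
Among $n+1$ evaluation functionals on an $r$-dimensional space, at most $r$ lie outside the span of the others. By exchangeability, the expected mass outside $\mathcal V$ is at most $\omega/200$. With probability at least $0.98$ it is at most $\omega/4$.

By B\'ezout's inequality \cite{Heintz}, $\mathcal V$ has at most $k^{p+1}$ irreducible components. Each lies in the complexification of some $H_l$, because $\Pi\in\mathcal F$. If a component spans fewer than $p$ dimensions, its real points have $x$ in a proper subspace, so its mass is at most $\eta$. The points lying on two of the hyperplanes have total mass at most $k^2\eta/2$.

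Thus, for each $j$, a fresh sample has probability at least $\omega/2$ of lying only on $H_j$ and on a component that spans it. For such a sample $W=H_j$. The second batch misses some $j$ with probability at most $ke^{-5k}$. It contains a point on two hyperplanes with probability at most $0.01$. Outside these events the output is exactly $\{\beta_1^*,\dots,\beta_k^*\}$. \qed

\section{Proofs of Technical Results}

\paragraph{Proof of Proposition \ref{prop:erm}.}
The events in \eqref{eq:reg} form a class of VC dimension $O(p)$. By uniform convergence, with the stated probability each contains at least $\kappa n_j/2$ samples of component $j$. The minimizer has residual norm at most $\|e\|$. By the triangle inequality,
\[
\frac{\kappa^3n_j}2\min_l\|b_l-\beta_j^*\|^2\le\sum_{i:z_i=j}\min_l\ip{x_i}{b_l-\beta_j^*}^2\le4\|e\|^2 .
\]

\paragraph{Proof of Lemma \ref{lem:spread}.}
Suppose $H,H'$ have distortions at most $\Delta,\Delta'$, and let $T\in H\otimes H'$. By Minkowski's inequality,
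\[
\E_a\E_b|T|\ge\frac1{\Delta'}\,\E_a(\E_bT^2)^{1/2}\ge\frac1{\Delta'}\big(\E_b(\E_a|T|)^2\big)^{1/2}\ge\frac{\|T\|_{L_2}}{\Delta\Delta'} .
\]
So $H^{\otimes j}$ has distortion at most $\Delta^j$. Apply the Paley--Zygmund inequality to $|T|$.

\paragraph{Proof of Lemma \ref{lem:G}.}
Since $\E\|Gw\|^2=mN$, (i) fails with probability at most $1/16$.

For (ii), we use restricted isometry and the robust null space property \cite[Theorems 9.2 and 6.13]{FR}. If $m\ge Cs'\log(eN/s')$, they give, with probability at least $1-2e^{-cm}$,
\[
\|h\|\le C\Big(\|Gh\|/\sqrt m+\textstyle\sum_i|h_i|/\sqrt{s'}\Big)\qquad\text{for all }h .
\]
Take $s'=\lfloor cm^2/N\rfloor\ge1$ and divide by $\sqrt N$.

For (iii), let $Q$ be the orthogonal projection onto $\mathcal A-w$, of rank $r'\ge\nu-1$. For a fixed unit $u\in\R^m$, the entries of $G^\top u$ are independent, standardized and sub-Gaussian. By the Hanson--Wright inequality \cite{RV}, $\big|\|QG^\top u\|^2-r'\big|\le r'/10$ with probability at least $1-2e^{-cr'}$. Since $m\le\varepsilon\nu$, this holds with high probability on a $\frac14$-net of size $9^m$. Then $GQG^\top\succeq0.8r'I$, which proves (iii). \qed

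\end{document}
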